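# The Limits of Larger Neighborhoods for Scheduling Unrelated Parallel Machines

Claude

*Autonomous unpublished manuscript*

This paper determines what is gained, in the worst case, by enlarging the jump and swap neighborhoods for minimizing total weighted completion time on unrelated parallel machines. Their locality gap is known to be $(3+\sqrt5)/2\approx2.618$. We show that it drops to exactly $1+2/\sqrt3\approx2.155$ if the job displaced in a swap may go to any machine. It drops no further if, for any fixed $k$, all machines may simultaneously receive and give up as many as $k$ jobs each. We also construct instances on which the convex quadratic relaxation has a unique optimal solution, and every schedule in its support is a local optimum for all these neighborhoods with ratio arbitrarily close to $3/2$.

(*Scheduling: Unrelated Machines; Local Search; Locality Gap; Randomized Rounding*)

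## 1. Introduction

In this paper, we ask how far the local search heuristics of Vredeveld and Hurkens (2002) can be improved by giving them larger neighborhoods. A schedule is a *local optimum* if none of its neighbors has lower cost. The *locality gap* of a neighborhood is the supremum, over all instances, of the cost of a local optimum divided by the optimal cost.

The problem is $R\|\sum w_jC_j$. There are jobs $J_1,\dots,J_n$ and machines $M_1,\dots,M_m$. Job $J_j$ has weight $w_j\ge0$ and needs $p_{ij}>0$ units of uninterrupted time if it is assigned to $M_i$. Each machine is best sequenced by non-increasing $w_j/p_{ij}$ (Smith 1956), so we identify a schedule with an assignment $\sigma$ of jobs to machines. We write $Z(\sigma)$ for its total weighted completion time and $Z^*$ for the optimal value.

Skutella (2001) obtained a guarantee of $3/2$ by rounding a convex quadratic program, (CQP). Bansal et al. (2016) were the first to go below $3/2$. Li (2025) reached $1.36+\epsilon$, and a preprint of Tong and Xu (2026) gives $1.3168+\epsilon$. Vredeveld and Hurkens tested three rounding algorithms, as well as iterative improvement and tabu search with jumps and swaps. They had no bounds for the local search heuristics, and found that rounding followed by local search worked best.

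The closest earlier work is that of Correa and Muñoz (2022), who analyzed jump and swap and established the tight ratio $(3+\sqrt5)/2$ on unrelated machines. Kashaev (2025) gave another proof for jump. Caragiannis et al. (2017) achieved about $1.809$ with jumps that are evaluated by a modified objective. Larger neighborhoods have been analyzed for the makespan by Schuurman and Vredeveld (2007), and for a special case of our problem with unit jobs by Gałązka and Wdowicka (2026). For the general problem, we know of no earlier locality gap below $2.618$ for a neighborhood of polynomial size.

Throughout, let
$$\rho=1+2/\sqrt3 .$$
We prove that a neighborhood that moves at most two jobs has locality gap at most $\rho$. We then prove a matching lower bound for much larger neighborhoods. For every fixed $k$, it covers moving any $k$ jobs, reoptimizing any $k$ machines, and ejection chains of any length through distinct machines. Thus none of these, used with the true objective, matches the guarantee that Caragiannis et al. obtain with jumps alone.

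These neighborhoods also fail to improve the guarantee of rounding (CQP). Bansal et al. showed that independent rounding can lose a factor $3/2$, but in their example jumps restore optimality. In ours, every rounding that respects the support of the fractional solution yields a local optimum.

Section 2 defines the neighborhoods. The upper bound is proved in Section 3 and the lower bound in Section 4. Section 5 treats rounding followed by local search, and Section 6 contains concluding remarks.

## 2. Local Search

### 2.1. Neighborhoods

A *jump* moves one job to another machine. A *swap* interchanges the machines of two jobs. An *ejection* moves one job to another machine $M_i$, and moves a job that was on $M_i$ to any other machine. The *eject neighborhood* consists of all jumps and ejections. It contains all swaps and has size $O(n^2m)$.

A *$k$-exchange* is any change of the assignment such that

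1. every machine receives at most $k$ jobs and gives up at most $k$ jobs, or
2. the job sets of at most $k$ machines change.

Jumps and ejections are 1-exchanges. So are ejection chains, open or closed, through any number of distinct machines, which already form a neighborhood of exponential size (see Ahuja et al. 2002).

In our examples, each machine has a *rate* $\theta$ and a set of *eligible* jobs. An eligible job $J_j$ takes time $\theta w_j$. All other processing times are so large that a schedule using one of them is worse than every schedule that does not. The data are rational and can be scaled to integers.

No two machines in our examples have more than one eligible job in common. An exchange of the second kind that respects eligibility is therefore also of the first kind, and only the first kind needs to be checked.

### 2.2. The Cost of a Move

Let $d^i_{jl}=\min(w_jp_{il},w_lp_{ij})$. For sets $X,Y$ of jobs, define
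$$d_i(X,Y)=\sum_{j\in X}\sum_{l\in Y}d^i_{jl},\qquad q_i(X)=\sum_{j\in X}d^i_{jj},\qquad e_i(X)=\tfrac12\big(d_i(X,X)-q_i(X)\big)\ge0 .$$
Processing $X$ on $M_i$ costs
$$q_i(X)+e_i(X)=\tfrac12\big(d_i(X,X)+q_i(X)\big).\tag{1}$$

Given $\sigma$, let $A_i$ be the set of jobs on $M_i$, and put
$$\delta_j(i)=d^i_{jj}+d_i(\{j\},A_i)-d_{\sigma(j)}(\{j\},A_{\sigma(j)}).$$
For $i\ne\sigma(j)$, this is the change in cost when $J_j$ jumps to $M_i$.

Suppose that $\sigma'$ differs from $\sigma$ on the job set $S$, and that $M_i$ receives the jobs $I_i$ and gives up the jobs $U_i$. Removing $U_i$ saves $d_i(U_i,A_i)-e_i(U_i)$. Inserting $I_i$ then costs $q_i(I_i)+e_i(I_i)+d_i(I_i,A_i\setminus U_i)$. Hence
$$Z(\sigma')-Z(\sigma)=\sum_{j\in S}\delta_j(\sigma'(j))+\sum_i\big(e_i(I_i)+e_i(U_i)-d_i(I_i,U_i)\big).\tag{2}$$

## 3. A Constant Guarantee for the Eject Neighborhood

Jobs of weight zero do not affect the cost, so in this section all weights are positive. As in Cole et al. (2011) and Correa and Muñoz (2022), we write the cost of a machine as an integral over thresholds on the ratios $p_{ij}/w_j$. Each ejection gives an inequality for a pair of jobs. The difficulty is to find one combination of these inequalities that works for all thresholds at once.

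Let $\mu=(\rho+1)/2=1+1/\sqrt3$ and
$$H(a,b)=(\rho+1)ab-(\rho-1)(a^2+b^2)=2ab-\tfrac2{\sqrt3}(a^2-ab+b^2).$$
Since $(\rho+1)^2=4\rho(\rho-1)$, we have $b^2-H(a,b)=(\sqrt{\rho-1}\,a-\sqrt\rho\,b)^2$. By symmetry,
$$H(a,b)\le\min(a,b)^2\qquad\text{for }a,b\ge0.\tag{3}$$
Since $a^2-ab+b^2\ge\frac34b^2$, we also have
$$H(a,b)\le2ab-\tfrac{\sqrt3}2b^2.\tag{4}$$

The following lemma supplies the combination that we need.

**LEMMA 1.** *Let items $1,\dots,r$ have positive weights $w_j$, and let each item have one of two colors. Among the first $h$ items, let $a_h$ and $b_h$ be the total weights of the two colors, and let $s_h$ be the sum of $w_jw_l$ over all ordered pairs of distinct items of equal color. There are numbers $\lambda_{jl}=\lambda_{lj}\ge0$, zero for items of equal color, such that $\sum_l\lambda_{jl}\le\mu$ for every $j$ and*
$$H(a_h,b_h)\le s_h+\sum_{j<l\le h}\lambda_{jl}w_jw_l\qquad\text{for every }h.\tag{5}$$

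**PROOF.** Call $h$ *critical* if $H(a_h,b_h)>s_h$. Inequality (5) is automatic for all other $h$. Let $\omega_h$ be the largest weight among the first $h$ items. We begin with two properties of a critical index $h$, dropping the subscript.

*Claim 1: $\max(a,b)\le\mu\omega$.*

Scale so that $\omega=1$, and suppose that $a\le b$ and $b>\mu$. A color of total weight $x$ contributes $x^2-\sum w_j^2\ge x(x-1)$ to $s$. It also contributes at least $2(x-1)$. Indeed, Bonferroni's inequality for independent events with probabilities $w_j$ gives $x-\sum_{j<l}w_jw_l\le1$.

If $b\ge2$, then by (3),
$$s\ge a(a-1)+b(b-1)\ge a^2-a+b\ge a^2\ge H(a,b),$$
a contradiction. If $\mu<b<2$, then maximizing over all real $a$ gives
$$H(a,b)-s\le H(a,b)-2a-2b+4\le b^2-(3+\sqrt3)b+4+\tfrac{\sqrt3}2 .$$
The right-hand side decreases on $[\mu,2]$. At $b=\mu$ it equals $\frac43-\frac5{2\sqrt3}<0$, again a contradiction.

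*Claim 2: if $(x,y)$ is $(a,b)$ or $(b,a)$, then*
$$y^2\le\max\big(s,\min(x,y)^2\big)+2\omega x .\tag{6}$$

As $H(x,y)>0$, we have $y>0$ and may scale so that $y=1$. Then $s\ge1-\omega$. If $x\ge\frac12$, it follows that $s+2\omega x\ge1$.

Now let $x<\frac12$. By (4),
$$2x-\tfrac{\sqrt3}2>s\ge\max(0,1-\omega).$$
Thus $x>\sqrt3/4$ and $\omega>1+\frac{\sqrt3}2-2x$. Therefore
$$x^2+2\omega x>(2+\sqrt3)x-3x^2>\tfrac{\sqrt3}2+\tfrac3{16}>1,$$
because $(2+\sqrt3)x-3x^2$ increases on $[\sqrt3/4,1/2]$. This proves Claim 2.

We now define $\lambda$. The *leader* of $h$ is the first item of weight $\omega_h$. Group the critical indices by leader. Let $h_1<\dots<h_T$ be the last indices of the groups, let $g_1,\dots,g_T$ be their leaders, and put $h_0=0$. Then $h_{t-1}<g_t\le h_t$, and every critical index in $(h_{t-1},h_t]$ has leader $g_t$.

For each item $l\in(h_{t-1},h_t]$ whose color differs from that of $g_t$, set
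$$\lambda_{g_tl}=w_l/w_{g_t}.$$
All other pairs get value zero, so the pairs with positive value form disjoint stars. The sum $\sum_l\lambda_{jl}$ is at most 1 if $j$ is a leaf. By Claim 1 applied to $h_t$, it is at most $\mu$ if $j=g_t$.

Let $E_h$ be the right-hand side of (5), with $E_0=0$. By (3), it suffices to prove
$$E_h\ge\min(a_h,b_h)^2\qquad\text{for every critical }h\in(h_{t-1},h_t].$$
We use induction on $t$. Among the first $h_{t-1}$ items, let $x$ be the total weight of the color of $g_t$ and $y$ that of the other color. Call the items of the other color in $(h_{t-1},h]$ *new*, and let $v$ be their total weight. The difference $E_h-E_{h_{t-1}}$ is a sum of non-negative terms, which include

- $2w_{g_t}x$, from pairs of $g_t$ with the old items of its color;
- $2yv$, from pairs of a new item with an old item of its color;
- $v^2$, from pairs of new items together with the terms $\lambda_{g_tl}w_{g_t}w_l=w_l^2$.

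We have $E_{h_{t-1}}+2w_{g_t}x\ge y^2$. For $t=1$ this holds because $y=0$. For $t>1$ it follows from (6) at $h_{t-1}$, using the induction hypothesis, $E_{h_{t-1}}\ge s_{h_{t-1}}$, and $w_{g_t}\ge\omega_{h_{t-1}}$. Hence $E_h\ge(y+v)^2$, and $y+v$ is one of $a_h,b_h$. $\square$

**THEOREM 1.** *If $\sigma$ is a local optimum for the eject neighborhood, then $Z(\sigma)\le\rho Z^*$.*

**PROOF.** Let $\tau$ be an optimal schedule, with job set $B_i$ on $M_i$, and write $\delta_j=\delta_j(\tau(j))$. Then
$$\sum_j\delta_j=\sum_i\big(q_i(B_i)+d_i(A_i,B_i)-d_i(A_i,A_i)\big).$$
Define
$$\Delta_i(A,B)=q_i(A)+q_i(B)+(\rho+1)d_i(A,B)-\rho\,d_i(A,A)-\rho\,d_i(B,B).$$
By (1) and $2\mu=\rho+1$,
$$2\big(Z(\sigma)-\rho Z(\tau)\big)=\sum_i\Delta_i(A_i,B_i)-2\mu\sum_j\delta_j .$$
It is therefore enough to show, for each machine, that
$$\Delta_i(A_i,B_i)\le\mu\sum_{j\in A_i}\delta_j+\mu\sum_{j\in B_i}\delta_j.\tag{7}$$

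Fix $i$, and let $X=A_i\cap B_i$, $A=A_i\setminus X$, and $B=B_i\setminus X$. Since no jump improves $\sigma$, we have $\delta_j\ge0$ for $j\in A\cup B$.

For $j\in B$ and $l\in A$, moving $J_j$ to $M_i$ and $J_l$ to $M_{\tau(l)}$ is an ejection. The two jobs leave different machines and enter different machines, so all $e$-terms in (2) vanish. Local optimality gives
$$\delta_j+\delta_l\ge d^i_{jl}.\tag{8}$$

Number the jobs of $A\cup B$ by non-increasing $p_{ij}/w_j$, color them by membership in $A$ or $B$, and apply Lemma 1. For $u>0$, the jobs with $p_{ij}/w_j\ge u$ form a prefix, of length $h(u)$, say. Moreover,
$$d^i_{jl}=w_jw_l\min(p_{ij}/w_j,\,p_{il}/w_l)=\int_0^\infty w_jw_l\,\mathbf 1[j,l\le h(u)]\,du .$$
Using this identity, then (5), and then (8), we obtain
$$\Delta_i(A,B)=\int_0^\infty\big(H(a_{h(u)},b_{h(u)})-s_{h(u)}\big)\,du\le\sum_{j<l}\lambda_{jl}d^i_{jl}\le\mu\sum_{j\in A\cup B}\delta_j .$$

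Finally, $\delta_j=d^i_{jj}$ for $j\in X$, so
$$\Delta_i(A_i,B_i)-\Delta_i(A,B)=2q_i(X)-(\rho-1)\,d_i(X,A\cup B\cup X)\le2\mu\sum_{j\in X}\delta_j .$$
Adding the last two inequalities gives (7). $\square$

For comparison, we recall why jumps and swaps do not suffice (cf. Correa and Muñoz 2022).

**EXAMPLE 1.** Take a rational $a$ with $1<a<(1+\sqrt5)/2$. For $t=1,\dots,n$, job $J_t$ has weight $a^t$ and machine $M_t$ has rate $a^{2-2t}$. Job $J_t$ is eligible on $M_t$ and, if $t<n$, on $M_{t+1}$. Assigning each $J_t$ to $M_t$ costs $na^2$. No swap respects eligibility, and each eligible jump adds $1+a-a^2>0$. Moving all jobs but the last gives cost $n-1+a+a^2$. The ratio can thus be made arbitrarily close to $(3+\sqrt5)/2$.

## 4. A Lower Bound for Larger Neighborhoods

An ejection helps when an arriving job replaces a job of comparable weight. In the next construction, a machine can only trade one heavy job for many light ones, or the reverse. Layered instances are a standard tool for lower bounds in load balancing (see Caragiannis et al. 2011). Here the two kinds of layer must be mixed in the right proportion.

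**THEOREM 2.** *For every $\epsilon>0$ there is a constant $c$ with the following property. For every $k\ge1$, some instance with at most $ck^c$ jobs has a schedule $\sigma$ with $Z(\sigma)\ge(\rho-\epsilon)Z^*$ whose cost is strictly increased by every $k$-exchange.*

**PROOF.** Let $\alpha=(1+\sqrt3)/2$ and fix an integer $T>56/\epsilon$. Put $R_0=1$, and give types to the layers $t=1,\dots,T$ as follows.

- If $R_{t-1}\le1$, layer $t$ has type 1 and $R_t=\alpha R_{t-1}$.
- If $R_{t-1}>1$, layer $t$ has type 2 and $R_t=R_{t-1}/(\alpha+\alpha^2)$.

By induction, $\frac14\le R_t\le2$ for all $t$.

*The instance.* The parameters are rationals $\beta\ge1$ and $\eta\in(0,1]$ and an integer $N>2k/\eta$. There are job classes $\mathcal J_0,\dots,\mathcal J_T$ and machine layers $\mathcal M_0,\dots,\mathcal M_{T+1}$. Each job of $\mathcal J_t$ has weight $w_t$ and is eligible on two machines. It is a *resident* of one machine in $\mathcal M_t$ and a *candidate* for one machine in $\mathcal M_{t+1}$.

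Class $\mathcal J_0$ has $N^{T+2}$ jobs, and $w_0=1$. A machine in $\mathcal M_0$ has one resident and no candidates. A machine in $\mathcal M_{T+1}$ has one candidate and no residents. For $1\le t\le T$:

- in a layer of type 1, each machine has one resident and $N$ candidates, and $w_t=\beta Nw_{t-1}$;
- in a layer of type 2, each machine has $N$ residents and one candidate, and $w_t=w_{t-1}/(\beta N)$.

Each $|\mathcal J_t|$ is then a power of $N$ between $N^2$ and $N^{2T+2}$. If a class must be divided into groups of $N$ both as residents and as candidates, arrange it in $N\times N$ arrays. Use the rows for one division and the columns for the other. In this way no two machines share two eligible jobs.

Let $W_t$ be the total weight of the residents of one machine in $\mathcal M_t$, with $W_{T+1}=0$. All machines in $\mathcal M_t$ have rate $\theta_t$. Starting from $\theta_0=1$, define $r_t$ and $\theta_{t+1}$ by
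$$r_t=\theta_tw_tW_t,\qquad\theta_{t+1}w_t(W_{t+1}+w_t)=(1+\eta)r_t\qquad(0\le t\le T).\tag{9}$$
Schedule $\sigma$ puts every job where it is a resident, and schedule $\tau$ puts every job where it is a candidate.

*Local optimality.* By (9), the eligible jump of a job in $\mathcal J_t$ changes the cost of $\sigma$ by $\eta r_t$. Consider a $k$-exchange that respects eligibility. We bound the negative terms in (2), which vanish on $\mathcal M_0$ and $\mathcal M_{T+1}$.

On a machine in a layer $t$ of type 1, the term vanishes unless the resident moves, and
$$d_i(I_i,U_i)\le k\theta_tw_{t-1}w_t=\frac{k}{\beta N}\,r_t\le\frac kN\,r_t .$$
We charge it to the resident. On a machine in a layer $t$ of type 2, the term vanishes unless the candidate moves. Since $w_{t-1}=\beta W_t$, equation (9) gives
$$d_i(I_i,U_i)\le k\theta_tw_{t-1}w_t=\frac kN\cdot\frac{1+\eta}{1+\beta}\,r_{t-1}\le\frac kN\,r_{t-1}.$$
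We charge it to the candidate.

A moving job of $\mathcal J_t$ is charged at most $2kr_t/N<\eta r_t$ in total. By (2), the cost strictly increases.

*The ratio.* Measure costs in units of $|\mathcal J_0|$, and let $R'_t=r_t|\mathcal J_t|/|\mathcal J_0|$. Equations (1) and (9) give the following values.

| Layer $t$ | $R'_t/R'_{t-1}$ | Cost of $\sigma$ on $\mathcal M_t$ | Cost of $\tau$ on $\mathcal M_t$ |
|---|---|---|---|
| Type 1 | $\dfrac{(1+\eta)\beta}{1+1/(\beta N)}$ | $R'_t$ | $\dfrac{1+1/N}{2\beta^2}R'_t$ |
| Type 2 | $\dfrac{1+\eta}{\beta+\beta^2}$ | $\dfrac{1+1/N}{2}R'_t$ | $\beta^2R'_t$ |

In addition, $\sigma$ costs $R'_0=1$ on $\mathcal M_0$, and $\tau$ costs $(1+\eta)R'_T$ on $\mathcal M_{T+1}$.

Keep the types fixed and let $(\beta,\eta,1/N)\to(\alpha,0,0)$. Then $R'_t\to R_t$. We have the identities
$$1-\frac{\rho}{2\alpha^2}=1-\frac1{\sqrt3}=\mu\Big(1-\frac1\alpha\Big),\qquad\frac12-\rho\alpha^2=-\frac32-\frac7{2\sqrt3}=\mu(1-\alpha-\alpha^2).$$
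They show that, in the limit, layer $t$ contributes $\mu(R_t-R_{t-1})$ to $Z(\sigma)-\rho Z(\tau)$, whatever its type. The sum telescopes:
$$Z(\sigma)-\rho Z(\tau)\to1+\mu(R_T-1)-\rho R_T=-\frac{1+R_T}{\sqrt3}\ge-\sqrt3 .$$
Each of the $T$ layers contributes at least $1/16$ to the limit of $Z(\tau)$. Hence $Z(\sigma)/Z(\tau)$ tends to a value greater than $\rho-28/T>\rho-\epsilon/2$.

We can therefore fix $\beta$, $\eta$, and an integer $N_0$, depending only on $\epsilon$, such that $Z(\sigma)\ge(\rho-\epsilon)Z(\tau)$ for all $N\ge N_0$. Take $N=\max(N_0,\lfloor2k/\eta\rfloor+1)$. The number of jobs is at most $(T+1)N^{2T+2}$, which gives the bound on the size. $\square$

**COROLLARY 1.** *Fix $k$. Every neighborhood that contains all jumps and ejections and consists of $k$-exchanges has locality gap exactly $1+2/\sqrt3$. In particular, this holds for moving at most $k$ jobs if $k\ge2$, and for reoptimizing at most $k$ machines if $k\ge3$.*

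## 5. Rounding Plus Local Search

Iterative improvement that starts from a rounded solution keeps the guarantee of the rounding algorithm. We now ask whether it improves that guarantee.

### 5.1. Convex Quadratic Programming Relaxation

For a fractional assignment $z$, with $z_{ij}\ge0$ and $\sum_iz_{ij}=1$, let
$$G(z)=\sum_{i,j}d^i_{jj}z_{ij},\qquad K(z)=\sum_{i,j,l}d^i_{jl}z_{ij}z_{il},\qquad F(z)=\tfrac12\big(G(z)+K(z)\big).$$
Relaxation (CQP) minimizes $\max(F(z),G(z))$. Skutella (2001) proved that $K$ is convex. He also proved that assigning the jobs independently, with the probabilities of an optimal $z$, gives expected cost at most $\frac32Z^*$. We say that a schedule $\sigma$ is *in the support* of $z$ if $z_{\sigma(j)j}>0$ for all $j$.

**THEOREM 3.** *For every $\epsilon>0$ and $k\ge1$, there is an instance with the following properties.*

*(a) (CQP) has a unique optimal solution $\hat z$, of value at least $(1-\epsilon)Z^*$.*

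*(b) All schedules in the support of $\hat z$ have the same cost, which is at least $(\frac32-\epsilon)Z^*$.*

*(c) A $k$-exchange applied to such a schedule either stays in the support or strictly increases the cost.*

**PROOF.** Fix a large integer $T$. Choose a rational $\gamma\in(\frac12,\frac23)$ so close to $\frac12$ that
$$P=\sum_{t=0}^{T-1}\gamma^t<2 .$$
Let $\eta=\min(2\gamma,2/P)-1>0$, and take an integer $N>k/\eta$.

The jobs are the nodes of a complete $N$-ary tree of depth $T$. A job at depth $t$ has weight $N^{-t}$. Each job $J_v$ at depth $t<T$ has its *own* machine, of rate $(\gamma N)^t$, on which $J_v$ and its children are eligible. There $J_v$ takes time $\gamma^t$ and each child takes time $\gamma^t/N$. There are also $N$ *spare* machines of rate $P$, on which only the root is eligible.

Let $\hat z$ spread the root evenly over the spare machines and put every other job on the machine of its parent. Summing over the depths gives
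$$G(\hat z)=K(\hat z)=F(\hat z)=P(1+1/N).$$

The convex function $\Phi=G+K/2=F+G/2$ satisfies $\Phi\le\frac32\max(F,G)$, with equality at $\hat z$. To show that $\hat z$ is the unique optimal solution of (CQP), it is thus enough to show that it is the unique minimizer of $\Phi$.

At $\hat z$, the derivative of $\Phi$ with respect to $z_{ij}$ is $d^i_{jj}+\sum_ld^i_{jl}\hat z_{il}$. For a job of weight $w$ at depth $t$, this equals

- $2\gamma^tw$ on its own machine, if $t<T$;
- $(1+1/N)\gamma^{t-1}w$ on the machine of its parent, if $t\ge1$;
- $(1+1/N)P$ on a spare machine, if $t=0$.

On ineligible machines it is as large as we please. Since $1/N<\eta$, the derivative for each job is smallest exactly on the machines that $\hat z$ uses for it. By convexity, $\hat z$ minimizes $\Phi$, and every minimizer vanishes wherever $\hat z$ does. On such assignments, $\Phi$ is a constant plus $P/2$ times the sum of the squared fractions of the root. Hence $\hat z$ is the only minimizer.

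Every schedule in the support of $\hat z$ costs $P+\frac12(1+1/N)P\ge\frac32P$. On the other hand, putting every job except the leaves on its own machine shows that
$$Z^*\le P+\gamma^{T-1}\big(1+\tfrac12(1+1/N)\big)\le P\big(1+2(2/3)^{T-1}\big).$$
For sufficiently large $T$, this proves (a) and (b).

For (c), start from a schedule in the support and consider a $k$-exchange that respects eligibility. Moving the root to another spare machine contributes nothing to (2). Any other moving job $J_v$, of weight $w$ and depth $t$, goes to its own machine. Its $\delta$-term is $(2\gamma-1)\gamma^{t-1}w$ if $t\ge1$, and $2-P$ if $t=0$. In both cases this is at least $\eta\gamma^tw$.

Only $J_v$ can enter that machine, and at most $k$ of its children leave it. There we have
$$d_i(I_i,U_i)\le(k/N)\gamma^tw<\eta\gamma^tw .$$
There are no other negative terms in (2). The cost therefore strictly increases if any job moves to its own machine. $\square$

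Thus rounding (CQP) and then applying iterative improvement with $k$-exchanges has worst-case ratio exactly $3/2$, for every fixed $k$. The lower bound holds for every outcome of the rounding, so neither repetition nor dependent rounding with the same marginals helps.

The tabu search of Vredeveld and Hurkens does no better. It chooses a best admissible move, has a tabu list of at most 20 jobs, and makes a bounded number of backjumps. Add sufficiently many jobs of weight zero to the instance. An admissible jump that leaves the cost unchanged then always exists, so the search never makes a move that increases the cost. By (c), the original jobs stay in the support of $\hat z$.

### 5.2. Time-Indexed Relaxations

For the two time-indexed linear programs of Vredeveld and Hurkens, we prove only a weaker statement. The next example concerns iterative improvement with jumps and swaps. It also relies on an unfavorable choice of the optimal fractional solution, the order of the jobs, and the breaking of ties. Its load pattern resembles that of the bad equilibria of Awerbuch et al. (2006).

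**EXAMPLE 2.** For $N\ge2$, the machines are the points $x\in\{0,\dots,N-1\}^N$, each of rate 1. The jobs are the $N^N$ axis-parallel lines of this grid. A line has weight 1 and is eligible on its $N$ points. The eligibility graph is regular and bipartite, so it has a perfect matching, and $Z^*=N^N$.

Put a fraction $1/N$ of each line on each of its points during the time slot $[0,1)$. Every job then has fractional completion time 1, which is optimal in both relaxations.

Round this solution by conditional expectations, treating the lines in order of their direction. When a line of direction $t$ is treated, the expected number of other jobs on its point $x$ is
$$|\{s<t:x_s=0\}|+(N-t)/N .$$
This is the same for all points of the line, so we may choose the point with $x_t=0$.

In the resulting schedule, the load of a point is its number of zero coordinates. An eligible jump takes a job from a machine of load $r+1$ to one of load $r$, which leaves the cost unchanged. Swaps change no loads. The schedule is therefore a local optimum. The load $L$ of a random point is binomial with parameters $N$ and $1/N$, so the ratio of the cost to $Z^*$ is
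$$\mathbb E\big[L(L+1)/2\big]=\frac32-\frac1{2N}.$$

## 6. Concluding Remarks

Our aim was to find out how much larger neighborhoods can improve on jump and swap for $R\|\sum w_jC_j$. Among neighborhoods of $k$-exchanges with $k$ fixed, the whole gain in the locality gap, from $2.618$ to $2.155$, is already obtained by letting the displaced job choose its machine. By Theorem 2, a gap below $\rho-\epsilon$ requires $k$ to grow at least as a power of $n$.

The two bounds meet across a range of models. The proof of Theorem 1 compares weights only within one machine, so it also covers positive machine-dependent weights. Theorem 2 needs only one rate per machine and two eligible machines per job. We have bounded the quality of local optima, and make no claim about the number of iterations needed to reach one.

Vredeveld and Hurkens obtained their best schedules from the relaxation in starting-time variables, which they solved by column generation. That method returns a basic solution, and the fractional solution in Example 2 is not basic. We do not know whether rounding a basic optimal solution and then searching the eject neighborhood has a guarantee below $3/2$. By Theorem 3, such a guarantee would separate that relaxation from (CQP) as a starting point for local search.

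## References

Ahuja, R. K., Ö. Ergun, J. B. Orlin, A. P. Punnen. 2002. A survey of very large-scale neighborhood search techniques. *Discrete Applied Mathematics* **123** 75–102.

Awerbuch, B., Y. Azar, Y. Richter, D. Tsur. 2006. Tradeoffs in worst-case equilibria. *Theoretical Computer Science* **361** 200–209.

Bansal, N., A. Srinivasan, O. Svensson. 2016. Lift-and-round to improve weighted completion time on unrelated machines. *Proceedings of STOC 2016*. arXiv:1511.07826.

Caragiannis, I., M. Flammini, C. Kaklamanis, P. Kanellopoulos, L. Moscardelli. 2011. Tight bounds for selfish and greedy load balancing. *Algorithmica* **61** 606–637.

Caragiannis, I., V. Gkatzelis, C. Vinci. 2017. Coordination mechanisms, cost-sharing, and approximation algorithms for scheduling. *Proceedings of WINE 2017*.

Cole, R., J. R. Correa, V. Gkatzelis, V. Mirrokni, N. Olver. 2011. Inner product spaces for MinSum coordination mechanisms. *Proceedings of STOC 2011*. arXiv:1010.1886.

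Correa, J. R., F. T. Muñoz. 2022. Performance guarantees of local search for minsum scheduling problems. *Mathematical Programming* **191** 847–869.

Gałązka, M., H. Wdowicka. 2026. Exact locality gaps for matchable semi-matchings. arXiv:2610.01648.

Kashaev, D. 2025. Selfish, local and online scheduling via vector fitting. arXiv:2505.10082.

Li, S. 2025. Approximating unrelated machine weighted completion time using iterative rounding and computer assisted proofs. *Proceedings of SODA 2025*. arXiv:2404.04773.

Schuurman, P., T. Vredeveld. 2007. Performance guarantees of local search for multiprocessor scheduling. *INFORMS Journal on Computing* **19** 52–63.

Skutella, M. 2001. Convex quadratic and semidefinite programming relaxations in scheduling. *Journal of the ACM* **48** 206–242.

Smith, W. E. 1956. Various optimizers for single-stage production. *Naval Research Logistics Quarterly* **3** 59–66.

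Tong, W., Y. Xu. 2026. Cross-shift analysis for unrelated-machine weighted completion time: a $(1.3168+\epsilon)$-approximation. arXiv:2608.15496.

Vredeveld, T., C. Hurkens. 2002. Experimental comparison of approximation algorithms for scheduling unrelated parallel machines. *INFORMS Journal on Computing* **14** 175–189.
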